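# Implicit Ridge Regularization in the Metric Halfspace Depth Algorithm for Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey's depth vanishes at almost every path of an infinite-dimensional Gaussian process. The algorithm of Dai and Lopez-Pintado, which minimizes only over halfspaces that bisect pairs of observations, nevertheless ranks such curves. We determine what it computes for $n$ Gaussian observations whose covariance eigenvalues are regularly varying with index $-\alpha<-1$. The computed depth of an observation, divided by an explicit ridge-regularized Tukey depth, converges to a Weibull law with shape $2\alpha+2$. The algorithm has no tuning parameter, but it acts as a ridge with about $2\log n/(\alpha+1)$ degrees of freedom. The computed depths have size $n^{-1/(\alpha+1)+o_p(1)}$, and their ranks agree asymptotically with those given by a ridge Mahalanobis distance. These ranks have no limit: they become independent of every fixed function of the curve. We also find which small perturbations of the score means and variances are flagged as outliers. The results on size and ranks extend to distributions whose log-density with respect to such a Gaussian law grows at most linearly, including a class of diffusions.

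## 1 Introduction

### 1.1 Background

Curves, images and other data objects have no natural order, and data depth supplies one from the center outward. The halfspace depth of Tukey (1975) assigns to a point the smallest probability of a halfspace containing it. Dai and Lopez-Pintado (2023) carried this notion to metric spaces, taking a halfspace to be the set of points at least as close to one anchor as to another. They also proposed using the observations as anchors. This gives an $O(n^3)$ algorithm that needs only the matrix of pairwise distances.

For functional data, the target of this algorithm is degenerate. Tukey's depth is zero almost everywhere for infinite-dimensional Gaussian laws and many others (Dutta et al., 2011; Kuelbs and Zinn, 2013; Chakraborty and Chaudhuri, 2014). The exact sample depth ties all observations at $1/n$. A note in the arXiv source file of Dai and Lopez-Pintado's article records that the algorithm still performed well on functional data, and that what it approaches there was unknown.

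Existing theory does not settle the matter. The approximation theorem of Dai and Lopez-Pintado (2023) needs entropy conditions that fail in infinite dimensions. For the related random Tukey depth (Cuesta-Albertos and Nieto-Reyes, 2008), Nagy et al. (2020) gave rates in fixed dimension, and Briend et al. (2023) studied isotropic log-concave laws in high dimension. Louvet and Paindaveine (2026) developed a metric depth with one anchor fixed at the evaluation point and studied its finite approximations. In these works the object being approximated is the exact depth. Other authors avoid the degeneracy by explicit regularization, either of the directions (Yeon et al., 2025) or of the Mahalanobis distance (Berrendero et al., 2020).

### 1.2 Contributions

We show that the sample-anchored algorithm regularizes by itself, and we identify the regularization exactly. Throughout, the eigenvalues of a Gaussian reference law are regularly varying with index $-\alpha<-1$.

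Theorem 1 gives the limit law of the computed depth for Gaussian data, with all constants. It applies to new curves and to the observations themselves, which also serve as anchors.

The next two theorems also allow a log-density of linear growth with respect to the Gaussian law. Theorem 2 shows that the algorithm asymptotically orders the sample by a deterministic quadratic form. Theorem 3 shows that this ordering drifts with $n$ and has no limit, and it gives the exact speed of the drift. Corollary 1 derives a detection boundary for outliers. Section 4 gives the corresponding limit law for random projections.

The proofs are in the Appendix and have two main steps. The first is an exact integral formula for the probability that a random direction makes a given curve look outlying. It is related to saddlepoint methods for ratios of quadratic forms (Lieberman, 1994), and its exponent resembles those of random coding (Dembo and Kontoyiannis, 2002). The second step handles the fact that the $n(n-1)$ halfspaces come from only $n$ curves. A Poisson limit for pairs, as in Silverman and Brown (1978), requires that the decisive halfspaces do not all depend on a few exceptional anchors. We prove this by an entropy inequality valid for every $\alpha>1$.

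## 2 Approximate Depth for Functional Data

### 2.1 General Definition

Let $\mathcal M$ be an infinite-dimensional separable Hilbert space. Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical law $P_n$. The halfspace anchored at $(X_i,X_j)$ is

$$H_{ij}=\{y\in\mathcal M:\|y-X_i\|\le\|y-X_j\|\}.$$

The approximate depth of Dai and Lopez-Pintado (2023) and the associated rank are

$$\tilde D_n(x)=\min\{P_n(H_{ij}):i\ne j,\ x\in H_{ij}\},\qquad R_n(x)=\frac1n\#\{i:\tilde D_n(X_i)\le\tilde D_n(x)\}.$$

A rank near zero marks $x$ as an outlier.

Let $\gamma=N(0,C)$, where $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenvectors $e_j$. Centering loses no generality, because the algorithm is translation equivariant. We use two conditions.

**(G1)** For some $\alpha\in(1,\infty)$ and every $c>0$, $\lambda_{\lceil cj\rceil}/\lambda_j\to c^{-\alpha}$ as $j\to\infty$.

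**(G2)** The law $\gamma$ is a Gaussian measure on a separable Banach space $(\mathbb B,\|\cdot\|_*)$ continuously embedded in $\mathcal M$. The law $P$ has a density $f$ with respect to $\gamma$, and $|\log f(y)|\le K(1+\|y\|_*)$ for some $K>0$.

Condition (G2) includes $P=\gamma$, with $\mathbb B=\mathcal M$.

The *scores* of $x$ are $\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$. We call $x\in\mathcal M$ *typical* if

$$J^{-1}\sum_{j\le J}\xi_j(x)^2\to1\qquad\text{as }J\to\infty.$$

Almost every $x$ is typical under $\gamma$, and hence under $P$.

### 2.2 Ridge Mahalanobis Distance

For $\rho>0$, define

$$w_j=\frac{\lambda_j^2}{\lambda_j^2+\rho},\qquad k(\rho)=\sum_jw_j,\qquad L(\rho)=\frac12\sum_j\log\Big(1+\frac{\lambda_j^2}{\rho}\Big),$$

$$Q_\rho(x)=\sum_jw_j\,\xi_j(x)^2=\langle x,C(C^2+\rho I)^{-1}x\rangle .$$

Here $k(\rho)$ is the effective number of degrees of freedom. Write $\Phi$ for the standard normal distribution function. Tukey's depth under $\gamma$ is $\Phi(-\{\sum_j\xi_j(x)^2\}^{1/2})$, which is zero for typical $x$. The *ridge depth* $\Phi(-Q_\rho(x)^{1/2})$ is the same expression with each variance $\lambda_j$ raised to $\lambda_j+\rho/\lambda_j$.

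The sample size determines the ridge. Put $c_\alpha=\sqrt\alpha/\{2\pi(\alpha+1)\}$ and

$$\Psi_x(\rho)=L(\rho)+Q_\rho(x)+\log\{k(\rho)/c_\alpha\}.$$

This function decreases continuously from $+\infty$ to $-\infty$. Define $\rho_n(x)$ and $t_n(x)\ge0$ by

$$\Psi_x(\rho_n(x))=2\log n,\qquad t_n(x)^2=Q_{\rho_n(x)}(x).\tag{1}$$

Let $\rho_n$ solve the same equation with $Q_\rho(x)$ replaced by its $\gamma$-mean $k(\rho)$. Set

$$k_n=k(\rho_n),\qquad\sigma_n^2=2\sum_jw_j(\rho_n)^2,\qquad Z_n(x)=\frac{Q_{\rho_n}(x)-k_n}{\sigma_n}.$$

None of these quantities depends on the sample. Under (G1), Lemma 1 gives

$$k_n\sim\frac{2\log n}{\alpha+1},\qquad\sigma_n^2\sim(2-1/\alpha)\,k_n.$$

### 2.3 Examples

**Example 1 (Brownian motion).** On $L^2[0,1]$, $\lambda_j=\{\pi(j-\frac12)\}^{-2}$, so $\alpha=2$. The scores are cosine coefficients of the derivative of $x$. Thus $Q_\rho(x)$ measures the roughness of $x$ after a low-pass filter.

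**Example 2 (Fractional Brownian motion).** With Hurst index $h\in(0,1)$, condition (G1) holds with $\alpha=2h+1$ (Bronski, 2003).

**Example 3 (Diffusions).** Let $dX(s)=b(X(s))\,ds+dW(s)$ on $[0,1]$ with $X(0)=0$, where $b$ and $b'$ are bounded and continuous. The formulas of Girsanov and Itô give

$$\log f(y)=\int_0^{y(1)}b(r)\,dr-\frac12\int_0^1(b^2+b')(y(s))\,ds$$

with respect to Wiener measure. So (G2) holds with the supremum norm, and $\alpha=2$.

**Example 4 (Mixtures).** A finite mixture of laws $N(Ch_l,C)$ with $h_l\in\mathcal M$ satisfies (G2) with $\mathbb B=\mathcal M$.

## 3 Theoretical Properties

### 3.1 Limit Law of the Approximate Depth

**Theorem 1.** *Suppose that $P=\gamma$ and (G1) holds. Let $x$ be a fixed typical point, or let $x=X_1$. Then, for every $y>0$,*

$$\Pr\left\{\frac{\tilde D_n(x)}{\Phi(-t_n(x))}>y\right\}\longrightarrow\exp(-y^{2\alpha+2}).$$

The algorithm therefore returns a ridge depth multiplied by noise of constant order. For Brownian motion, the limiting noise is the sixth root of a standard exponential variable.

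Equation (1) can be read as a budget. With about $n^2$ pairs, events of probability about $n^{-2}$ will occur. Finding a direction in which $x$ lies $Q_\rho(x)^{1/2}$ standard deviations from the mean costs about $L(\rho)$ in log-probability. Placing the bisector that far out costs about $Q_\rho(x)$ more. The ridge decreases until these costs use up $2\log n$.

### 3.2 The Induced Ranking

Depth-based procedures usually use only ranks. The next result identifies them, also for non-Gaussian data.

**Theorem 2.** *Suppose that (G1) and (G2) hold. Let $x$ be a fixed typical point, or let $x=X_1$.*

*(a) (Depth values) We have*

$$-2\log\tilde D_n(x)=k_n+\Big\{\frac{\alpha}{\alpha+1}+o_p(1)\Big\}\{Q_{\rho_n}(x)-k_n\}+o_p(k_n^{1/2}).$$

*In particular, $\tilde D_n(x)=n^{-1/(\alpha+1)+o_p(1)}$.*

*(b) (Ranks) We have $R_n(x)-\Phi(-Z_n(x))\to0$ in probability.*

*(c) (Ordering of the sample) The proportion of pairs $i\ne j$ with*

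$$\{\tilde D_n(X_i)-\tilde D_n(X_j)\}\{Q_{\rho_n}(X_i)-Q_{\rho_n}(X_j)\}<0$$

*tends to one in probability.*

This explains why the algorithm escapes degeneracy. Its values stay far above the resolution $1/n$ of the empirical measure; for Brownian motion they are about $n^{-1/3}$. On the logarithmic scale, differences between curves have order $\sqrt{\log n}$ and dominate the noise from the anchors. Two independent samples of the same size therefore give a new curve asymptotically the same rank.

Samples of very different sizes do not.

**Theorem 3.** *Suppose that (G1) and (G2) hold, and let $X\sim P$ be independent of the observations.*

*(a) (No limiting ranking) For every fixed measurable $g:\mathcal M\to\mathbb R$, the pair $(g(X),R_n(X))$ converges in law to $(g(X),U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. No subsequence of $R_n(X)$ converges in probability.*

*(b) (Speed of the drift) If $\log n'/\log n\to s\in(1,\infty)$, then $(R_n(X),R_{n'}(X))$ converges in law to $(\Phi(Z),\Phi(Z'))$. Here $(Z,Z')$ is standard bivariate normal with correlation*

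$$r_\alpha(s)=\frac{2\alpha}{2\alpha-1}\cdot\frac{s^{2\alpha}-s}{(s^{2\alpha}-1)\sqrt s}.$$

In part (a), $g$ may be any population depth. So there is no fixed depth whose ranking the algorithm estimates. Part (b) shows why this is hard to notice. For Brownian motion, squaring the sample size leaves a correlation of $r_2(2)\approx0.88$, although $r_\alpha(s)\to0$ as $s\to\infty$.

### 3.3 Outlier Detection

**Corollary 1.** *Suppose that (G1) and (G2) hold. Let $Y$ be independent of the sample, with independent scores $\xi_j(Y)\sim N(\mu_j,1+\delta_j)$, where $\delta_j>-1$ and $\mu_j,\delta_j\to0$. Put*

$$\Delta_n=\sigma_n^{-1}\sum_jw_j(\rho_n)(\mu_j^2+\delta_j).$$

*Then $R_n(Y)\to0$ in probability if and only if $\Delta_n\to+\infty$. The rank is asymptotically uniform if and only if $\Delta_n\to0$. If $\mu_j^2+\delta_j\sim cj^{-\theta}$ with $c,\theta>0$, the first case occurs for $\theta<1/2$ and the second for $\theta>1/2$.*

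For pure variance inflation, the exponent $1/2$ cannot be improved. When $\theta>1/2$, the law of $Y$ is equivalent to $P$ (Kakutani, 1948), so no procedure separates the two with vanishing errors. The algorithm also has a blind spot: any fixed shift with $\sum_j\mu_j^2<\infty$, however large, is eventually ignored.

These results are pointwise in $x$, and they do not cover eigenvalues that decay faster than every power. Their asymptotic parameter is $\log n$, so we make no claim of numerical accuracy for small samples.

## 4 Comparison with Random Projections

Let $U_1,\dots,U_N$ be i.i.d. centered Gaussian directions whose covariance has eigenvectors $e_j$ and nonincreasing eigenvalues $g_j$. The population random Tukey depth is

$$D^{(N)}(x)=\min_{l\le N}\gamma\{y:\langle y-x,U_l\rangle\ge0\}.$$

**Proposition 1.** *Suppose that $(\lambda_j)$ and $(g_j)$ satisfy (G1) with indices $\alpha$ and $\alpha'$, and put $\bar\alpha=(\alpha+\alpha')/2$. Define $w_j$, $k$, $L$ and $Q_\rho=\sum_jw_j\xi_j^2$ with $\lambda_jg_j$ in place of $\lambda_j^2$. Let $\rho$ solve*

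$$L(\rho)+\tfrac12\log\{\pi k(\rho)/\bar\alpha\}=\log N.$$

*Then, for typical $x$ and $y>0$,*

$$\Pr\{D^{(N)}(x)>y\,\Phi(-Q_\rho(x)^{1/2})\}\to\exp(-y^{2\bar\alpha}).$$

Here the boundary passes through $x$ by construction, so the whole budget is spent on the direction.

## Appendix: Proofs

### A.1 Spectral Asymptotics

Condition (G1) is assumed throughout, and $\beta=1/(2\alpha)\in(0,\frac12)$. For sequences, $\langle\cdot,\cdot\rangle$ is the usual pairing and $|\cdot|$ the $\ell^2$ norm. We drop the argument $\rho$ when it is clear, and write

$$\xi=\xi(x),\quad\ell_j=\lambda_j/\sqrt\rho,\quad\Lambda=\operatorname{diag}(\ell_j),\quad W=\operatorname{diag}(w_j),\quad V=\sum_jw_j(1-w_j)\xi_j^2 .$$

Thus $w_j=\ell_j^2/(1+\ell_j^2)$. In the variable $u=\log(1/\rho)$,

$$dL/du=k/2,\qquad dQ/du=V,\qquad0\le dk/du\le k.\tag{2}$$

A sequence $\rho=\rho(n)$ is called *critical* if $k(\rho)\sim k_n$.

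**Lemma 1.** *Let $J=\#\{j:\ell_j\ge1\}$. As $\rho\to0$, we have $\ell_J\to1$, $k/J\to\pi\beta/\sin(\pi\beta)$, and*

$$\frac Lk\to\alpha,\qquad\frac1k\sum_jw_j(1-w_j)\to\beta,\qquad\frac1k\sum_jw_j^{3/2}(1-w_j)^{1/2}\to(\tfrac12-\beta)\tan(\pi\beta)\le\frac1\pi .$$

*Let $x$ be typical, and let $\varphi(w)$ be any of $w$, $w^2$, $w(1-w)$ and $w^{3/2}(1-w)^{1/2}$. Then $\sum_j\varphi(w_j)(\xi_j^2-1)=o(k)$. Consequently,*

$$Q\sim k,\qquad V\sim\beta k,\qquad dQ/d\Psi_x\to1/(\alpha+1).\tag{3}$$

*Proof.* Regular variation gives $\ell_J\to1$ and $\ell_{\lceil Jy\rceil}\to y^{-\alpha}$ for $y>0$. For each small $\varepsilon>0$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) dominate $\ell_{\lceil Jy\rceil}$ by a constant times $\max(y^{-\alpha-\varepsilon},y^{-\alpha+\varepsilon})$. Hence, for $p\ge1$ and $q\ge0$,

$$\frac1J\sum_jw_j^p(1-w_j)^q\to\int_0^\infty\frac{y^{2\alpha q}\,dy}{(1+y^{2\alpha})^{p+q}}=\beta\,\mathrm B(p-\beta,q+\beta).$$

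Similarly, integrating by parts,

$$\frac LJ\to\frac12\int_0^\infty\log(1+y^{-2\alpha})\,dy=\alpha\int_0^\infty\frac{dy}{1+y^{2\alpha}}.$$

The stated limits follow from the reflection formula. The bound $1/\pi$ is the inequality $z\cot(\pi z)\le1/\pi$ at $z=\frac12-\beta$.

For a nonnegative, nonincreasing, summable sequence $q_j$ and typical $x$, summation by parts gives

$$\Big|\sum_jq_j(\xi_j^2-1)\Big|\le\varepsilon\sum_jq_j+C_{\varepsilon,x}\,q_1.$$

Each $\varphi$ is a difference of two nondecreasing functions lying between $0$ and $w$. This proves the $o(k)$ bound, and (3) follows using (2). ∎

### A.2 A Single Pair of Anchors

Let $X_1,X_2$ be independent with law $\gamma$ and score sequences $a,a'$. Then $\eta=(a-a')/\sqrt2$ and $\zeta=(a+a')/\sqrt2$ are independent standard Gaussian sequences. Define

$$v=\Lambda\eta/|\Lambda\eta|,\qquad S=\langle\xi,v\rangle,\qquad T=\langle\zeta,v\rangle/\sqrt2.$$

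These do not depend on $\rho$. Expanding the squared distances gives

$$H_{12}=\{y:\langle\xi(y),v\rangle\ge T\}.$$

So $\gamma(H_{12})=\Phi(-T)$, and $x\in H_{12}$ exactly when $T\le S$. Moreover, $T\sim N(0,\frac12)$ is independent of $\eta$. We write $T_{ij}$ for the threshold of $H_{ij}$.

**Lemma 2.** *Let $x\ne0$, $t=Q_\rho(x)^{1/2}$ and $b=V/Q$. As $\rho\to0$,*

$$\Pr(S\ge t)\sim e^{-L}(2\pi bk)^{-1/2}.$$

*Conditionally on $S\ge t$, we have $b|\Lambda\eta|^2/k\to1$ in probability.*

*Proof.* Put $z=(I+\Lambda^2)^{1/2}\eta$, so that $\Lambda\eta=W^{1/2}z$. The law of $z$ has density $\exp(-L+\langle z,Wz\rangle/2)$ with respect to the standard Gaussian product law. The vector $e=W^{1/2}\xi/t$ has unit norm, and $\langle e,We\rangle=1-b$. The event $S\ge t$ is the event $\langle e,z\rangle\ge\langle z,Wz\rangle^{1/2}$.

Under the standard law, write $z=ye+g$, where $y=\langle e,z\rangle$ is independent of $g$. Put $F=\langle e,Wg\rangle$ and $G=\langle g,Wg\rangle$. Then

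$$q(y):=y^2-\langle z,Wz\rangle=by^2-2Fy-G,$$

and therefore

$$\Pr(S\ge t)=\frac{e^{-L}}{\sqrt{2\pi}}\,E\int_{y>0,\ q(y)\ge0}e^{-q(y)/2}\,dy.$$

Substitute $q(y)=2\tau$. With $\Delta=F^2+b(G+2\tau)$, we have $y=(F+\sqrt\Delta)/b$ and $dy=d\tau/\sqrt\Delta$. This yields the exact formula

$$\Pr(S\ge t)=\frac{e^{-L}}{\sqrt{2\pi}}\,E\,\Delta^{-1/2},\tag{4}$$

where $\tau$ is standard exponential and independent of $g$.

The variable $F$ is centered normal, with variance $\langle e,W^2e\rangle-(1-b)^2\le b$. The variable $G$ is a weighted sum of independent $\chi^2_1$ variables. Its weights $\omega_j$ lie in $[0,1]$, and their sum lies in $[k-1,k]$. Hence $\Delta/(bk)\to1$ in probability. Also $bk/\Delta\le k/G$, and for $k>3$,

$$E\,G^{-1}=\int_0^\infty\prod_j(1+2s\omega_j)^{-1/2}ds\le\int_0^\infty(1+2s)^{-(k-1)/2}ds=\frac1{k-3}.$$

Thus $(bk/\Delta)^{1/2}$ is bounded in $L^2$ and tends to $1$ in $L^1$. This proves the first claim.

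The same computation shows that conditioning on $S\ge t$ reweights the law of $(g,\tau)$ by $\Delta^{-1/2}/E\Delta^{-1/2}$, which tends to $1$ in $L^1$. The second claim follows from $|\Lambda\eta|^2=y^2-2\tau$ and $by^2/k=(F+\sqrt\Delta)^2/(bk)\to1$. ∎

Now let $A_\rho=\{Q_\rho(x)^{1/2}\le T\le S\}$ and $p(\rho)=\Pr(A_\rho)$.

**Lemma 3.** *Let $x$ be typical. As $\rho\to0$, we have $p(\rho)\sim e^{-\Psi_x(\rho)}$. Conditionally on $A_\rho$, we have $|\Lambda\eta|^2/k\to1/\beta$ in probability.*

*Proof.* By independence,

$$p(\rho)=\pi^{-1/2}\int_{\sqrt Q}^\infty\Pr(S\ge s)\,e^{-s^2}ds.$$

Substitute $s^2=Q_{\rho'}(x)$ with $\rho'=e^{-u}$. Lemma 2, (2) and (3) give

$$p(\rho)\sim\frac{\sqrt\beta}{2\sqrt2\,\pi}\int_{\log(1/\rho)}^\infty e^{-L-Q}\,du.$$

The $u$-derivative of $k^{-1}e^{-L-Q}$ is asymptotic to $-(\frac12+\beta)e^{-L-Q}$. Since $\sqrt\beta/\{2\sqrt2\pi(\frac12+\beta)\}=c_\alpha$, we obtain $p(\rho)\sim c_\alpha k^{-1}e^{-L-Q}=e^{-\Psi_x(\rho)}$.

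It follows that $p(\rho e^{-\varepsilon})/p(\rho)\to0$ for every $\varepsilon>0$. So, conditionally on $A_\rho$, we have $T^2=Q_{\rho'}(x)$ with $\rho'/\rho\to1$ in probability. Given also $T$, the sequence $\eta$ is conditioned on $S\ge T$. Lemma 2 at $\rho'$, together with (2) and (3), gives the second claim. ∎

### A.3 Dependence Between Pairs

The next lemma shows that neither anchor of a decisive pair has to be as rare as $1/n$.

**Lemma 4.** *Let $x$ be typical and $\rho$ critical. There is $\delta>0$ such that, uniformly over measurable sets $B$ with $\Pr(a\in B)\le n^{-1+\delta}$,*

$$\Pr(A_\rho\cap\{a\in B\text{ or }a'\in B\})=o(p(\rho)).$$

*Proof.* **Step 1: change of measure.** Put $\kappa=\beta^{-1/2}$, $t=\sqrt Q$ and $r=|\Lambda\eta|$. By Lemma 3, there is $\varepsilon_n\to0$ such that $A'=A_\rho\cap\{|r-\kappa t|\le\varepsilon_nt\}$ satisfies $\Pr(A_\rho\setminus A')=o(p(\rho))$.

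Let $\nu$ be the law of $(\eta,\zeta)$ whose log-density with respect to the original law is

$$L-\frac{r^2}2+\kappa\langle\xi,\Lambda\eta\rangle-\frac{\kappa^2Q}2+\frac{\sqrt2}\kappa\langle\zeta,\Lambda\eta\rangle-\frac{r^2}{\kappa^2}.$$

Completing squares shows that $\nu$ is a probability law, under which

$$\eta_j=\sqrt{1-w_j}\,(g_j+\kappa\sqrt{w_j}\,\xi_j),\qquad\zeta_j=g_j'+\sqrt2\,\ell_j\eta_j/\kappa,$$

with all $g_j,g_j'$ independent standard normal.

On $A'$ we have $\langle\xi,\Lambda\eta\rangle\ge tr$ and $\langle\zeta,\Lambda\eta\rangle\ge\sqrt2\,tr$. The log-density there is at least

$$L+Q-(\tfrac12+\beta)(r-\kappa t)^2=L+Q-o(k).$$

Hence $\Pr(A'\cap\{a\in B\})\le p(\rho)e^{o(k)}\nu(a\in B)$, and likewise for $a'$. It suffices to bound $\nu(a\in B)$ and $\nu(a'\in B)$ by $e^{-ck}$ for some $c>0$.

**Step 2: entropy of one anchor.** Under $\nu$, each anchor has independent scores $N(m_j,1+y_j)$. Taking the upper sign for $a$ and the lower sign for $a'$,

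$$m_j=\xi_j\big\{w_j\pm\sqrt{\alpha w_j(1-w_j)}\big\},\qquad y_j=-(\tfrac12-\beta)w_j\pm\sqrt{2\beta w_j(1-w_j)}.$$

Since $y_j+\frac12=\{\sqrt{\beta w_j}\pm\sqrt{(1-w_j)/2}\}^2\in[0,1]$, we have $|y_j|\le\frac12$. Let $I_\pm$ be the relative entropy of the anchor with respect to the standard law. Then

$$2I_\pm=\sum_j\{m_j^2+h(y_j)\},\qquad h(y)=y-\log(1+y).$$

Write $\Sigma=\sum_jw_j^{3/2}(1-w_j)^{1/2}$. By Lemma 1,

$$\sum_jm_j^2=(\tfrac32-\beta)k\pm2\sqrt\alpha\,\Sigma+o(k),\qquad\Sigma\le k/\pi+o(k).$$

We use $h(y)\le y^2/2$ for $y\ge0$, and $h(y)\le y^2$ for $-\frac12\le y\le0$.

For the upper sign, these bounds give $h(y_j)\le\beta w_j(1-w_j)+(\frac12-\beta)^2w_j$. Since $\beta^2+(\frac12-\beta)^2\le\frac14$,

$$\limsup\frac{2I_+}k\le\frac74-\frac1{2\alpha}+\frac{2\sqrt\alpha}\pi<\alpha+1.$$

To check the last inequality, note that the difference of its two sides equals $\frac34-\frac2\pi>0$ at $\alpha=1$. Its derivative in $\alpha$ is at least $\frac12-\frac1\pi>0$.

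For the lower sign,

$$\sum_jh(y_j)\le\sum_jy_j^2\le\{(\tfrac12-\beta)^2+2\beta^2\}k+\Sigma+o(k).$$

The term $\Sigma$ is absorbed by $-2\sqrt\alpha\,\Sigma$, so

$$\limsup\frac{2I_-}k\le\frac74-2\beta+3\beta^2<\alpha+1.$$

Because $(\alpha+1)k\sim2\log n$, there is $\delta>0$ with $I_\pm\le(1-3\delta)\log n$ for large $n$.

**Step 3: Hölder's inequality.** Let $\phi$ be the density of the $\nu$-law of either anchor with respect to the standard law. For $0<\varepsilon\le1$,

$$\log E\phi^{1+\varepsilon}=\frac12\sum_j\Big\{-\varepsilon\log(1+y_j)-\log(1-\varepsilon y_j)+\frac{\varepsilon(1+\varepsilon)m_j^2}{1-\varepsilon y_j}\Big\}=\varepsilon I_\pm+O(\varepsilon^2k),$$

since $\sum_j(y_j^2+m_j^2)=O(k)$. For a small fixed $\varepsilon$, therefore,

$$\nu(a\in B)^{1+\varepsilon}\le\Pr(a\in B)^\varepsilon\,E\phi^{1+\varepsilon}\le n^{-\varepsilon\delta}.$$

The same holds for $a'$. ∎

We next control the halfspaces anchored at the evaluation point itself. Under (G2), Fernique's theorem shows that $f\in L^2(\gamma)$ and that $\|X_1\|_*$ has sub-Gaussian tails. Thus, for a constant $K'$, with probability tending to one,

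$$\max_{i\le n}f(X_i)\le\exp(K'k_n^{1/2}).\tag{5}$$

**Lemma 5.** *Under (G1) and (G2), there is $\theta'<1$ such that $\Pr\{\max_{j>1}T_{1j}\ge(\theta'k_n)^{1/2}\}\to0$.*

*Proof.* First let $P=\gamma$, and fix $\rho,t>0$. Put $r=|\Lambda(a-a')|$ and

$$\mathcal E=\{T_{12}\ge t,\ Q_\rho(X_1)\le t^2\}.$$

On $\mathcal E$ we have $\sum_j\ell_j(a_j^2-a_j'^2)\ge2tr$. So, for $s\ge0$,

$$F_s:=\exp\Big\{\frac s2\sum_j\ell_j(a_j^2-a_j'^2)-\frac{r^2}2-\frac{s^2}2Q_\rho(X_1)\Big\}\ge e^{-(st-r)^2/2}\quad\text{on }\mathcal E.$$

It follows that $t\int_0^\infty F_s\,ds\ge1$ on $\mathcal E$.

In the Gaussian integral $EF_s$, the $j$th coordinate has precision matrix

$$\begin{pmatrix}1-s\ell_j+\ell_j^2+s^2w_j&-\ell_j^2\\-\ell_j^2&1+s\ell_j+\ell_j^2\end{pmatrix}.$$

Its determinant is $1+2\ell_j^2+s^3\ell_jw_j$, so it is positive definite. Each determinant is at least $1+\ell_j^2$. For small $\rho$, the one with $j=J$ is at least $(1+\ell_J^2)(1+s^3/5)$, because $\ell_J\to1$. Fatou's lemma gives $EF_s\le e^{-L}(1+s^3/5)^{-1/2}$. Hence

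$$\Pr(\mathcal E)=O(te^{-L(\rho)}).$$

Choose $(\alpha+1)/(2\alpha)<\theta<\theta'<1$, and take $k(\rho)=\theta k_n$ and $t^2=\theta'k_n$. Then $n\Pr(\mathcal E)\le n^{-c}$ for some $c>0$ and large $n$. Also $\Pr\{Q_\rho(X_1)>t^2\}\to0$, because $X_1$ is typical. A union bound proves the claim. For general $P$, restricting to (5) multiplies that bound by at most $\exp(2K'k_n^{1/2})=n^{o(1)}$. ∎

Finally, we compare empirical and true probabilities. Let

$$d_n(x)=\min\{P(H_{ij}):i\ne j,\ x\in H_{ij}\}.$$

Given its two anchors, $nP_n(H_{ij})-1$ is binomial with parameters $n-2$ and $P(H_{ij})$. By Bernstein's inequality,

$$|P_n(H_{ij})-P(H_{ij})|\le n^{-1/5}\max\{P(H_{ij}),n^{-1/2}\}$$

for all pairs, outside an event of probability at most $2n^2\exp(-cn^{1/10})$. Therefore

$$\Pr\{d_n(x)\ge n^{-1/2}\}\to1\quad\text{implies}\quad\tilde D_n(x)/d_n(x)\to1\ \text{in probability}.\tag{6}$$

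### A.4 Proof of Theorem 1

Let $x$ be typical, and put $T_n^*=\max\{T_{ij}:x\in H_{ij}\}$, so that $d_n(x)=\Phi(-T_n^*)$. Fix $z\in\mathbb R$ and choose $\rho$ with $\Psi_x(\rho)=2\log n+z$. This sequence is critical. By Lemma 3 and (3),

$$n^2p(\rho)\to e^{-z},\qquad Q_\rho(x)=t_n(x)^2+\frac z{\alpha+1}+o(1).$$

For a score sequence $s$, let $q(s)=\Pr(A_\rho\mid a=s)+\Pr(A_\rho\mid a'=s)$. Then $Eq(a)=2p(\rho)$. With $\delta$ from Lemma 4, put $B=\{q>n^{-1-\delta/2}\}$. Markov's inequality gives $\Pr(a\in B)=O(n^{-1+\delta/2})$, so Lemma 4 applies.

Let $N$ count the ordered pairs that satisfy $A_\rho$. Let $N^\circ$ count those for which, in addition, neither anchor lies in $B$. Lemma 4 gives $E(N-N^\circ)\to0$, and so $EN^\circ\to e^{-z}$.

Call two pairs neighbors if they share an index. The indicator of each pair is independent of the family of indicators of its non-neighbors. Theorem 1 of Arratia et al. (1989) gives

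$$|\Pr(N^\circ=0)-e^{-EN^\circ}|\le b_1+b_2.$$

Here $b_1$ sums the products of the probabilities of neighbors, and $b_2$ sums the joint probabilities of distinct neighbors. We have $b_1\le4n^3p(\rho)^2\to0$. The pairs $(i,j)$ and $(j,i)$ cannot both be counted, since $T_{ji}=-T_{ij}$. Hence

$$b_2\le n^3E[q(a)^2;a\notin B]\le2n^{2-\delta/2}p(\rho)\to0.$$

Since $\{N=0\}=\{T_n^*<Q_\rho(x)^{1/2}\}$, we conclude that $T_n^*>0$ with probability tending to one, and

$$(\alpha+1)\{T_n^{*2}-t_n(x)^2\}\Rightarrow\mathcal G,\qquad\Pr(\mathcal G\le z)=\exp(-e^{-z}).\tag{7}$$

By Mills' ratio, $d_n(x)/\Phi(-t_n(x))\Rightarrow\exp\{-\mathcal G/(2\alpha+2)\}$, which has the stated Weibull law. Moreover, $t_n(x)^2\sim k_n$ gives $d_n(x)=n^{-1/(\alpha+1)+o_p(1)}$. As $\alpha>1$, (6) transfers the limit to $\tilde D_n(x)$.

For $x=X_1$, condition on $X_1$ and apply (7) to the other $n-1$ anchors. By (3), $t_n(X_1)^2-t_{n-1}(X_1)^2\to0$. The halfspaces $H_{j1}$ almost surely exclude $X_1$. By Lemma 5, with probability tending to one the halfspaces $H_{1j}$ do not attain the maximum. So (7) holds for the full sample, and the rest of the argument is unchanged. ∎

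### A.5 Proof of Theorem 2

For $v\in\ell^2$, let $h_v=\sum_j\sqrt{\lambda_j}v_je_j$. The map $v\mapsto h_v$ is compact from $\ell^2$ to $\mathbb B$ (Bogachev, 1998, Corollary 3.2.4). Let $K_0$ be its norm. Call a pair *$\varepsilon$-diffuse* if both anchors have $\|\cdot\|_*$-norm at most $\varepsilon k_n^{1/2}$ and its direction satisfies $\|h_v\|_*\le\varepsilon$.

**Lemma 6.** *Let the anchors have law $\gamma$, let $x$ be typical, and let $\rho$ be critical. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$,*

$$\Pr(A_\rho\cap\{\text{the pair is not }\varepsilon\text{-diffuse}\})\le e^{-ck}p(\rho).$$

*Proof.* Call an event negligible if its intersection with $A_\rho$ obeys such a bound. Recall that $\log p(\rho)\sim-(\alpha+1)k$, and put $t=\sqrt Q$. We first show that, for each fixed $j$ and $\varepsilon$, the events

$$\{|v_j|>\varepsilon\},\qquad\{|\eta_j|>\varepsilon\sqrt k\},\qquad\{|\zeta_j|>\varepsilon\sqrt k\}$$

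are negligible.

Let $S'$ be the statistic $S$ computed without coordinate $j$, so that $S=\xi_jv_j+(1-v_j^2)^{1/2}S'$. Lemmas 1 and 2 apply to the shortened sequences and give $\log\Pr(S'\ge s)\sim-\alpha s^2$ as $s\to\infty$. On $A_\rho\cap\{|v_j|>\varepsilon\}$, we have $T\ge t$ and $S'\ge(t-|\xi_j|)/\sqrt{1-\varepsilon^2}$. By independence, this has probability at most $\exp\{-k-\alpha k/(1-\varepsilon^2)+o(k)\}$. So the first event is negligible.

For the other two, we may therefore assume $|v_j|\le\varepsilon'$, with $\varepsilon'$ as small as we like. Then $|\eta_j|>\varepsilon\sqrt k$ forces $(\sum_i\lambda_i^2\eta_i^2)^{1/2}\ge\lambda_j\varepsilon\sqrt k/\varepsilon'$. For small $\varepsilon'$, this is negligible by Gaussian concentration.

The event $\{T>2t\}$ is negligible, since its intersection with $A_\rho$ has probability at most $\Pr(S\ge t)e^{-4t^2}$. Given $(\eta,T)$, the variable $\zeta_j-\sqrt2Tv_j$ is centered normal with variance at most one. If $t\le T\le2t$ and $\varepsilon'$ is small, then $|\zeta_j|>\varepsilon\sqrt k$ has conditional probability at most $2e^{-\varepsilon^2k/8}$. So the third event is negligible.

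By compactness, the norm $\varepsilon_m$ of $v\mapsto h_v$ on sequences supported on $\{j>m\}$ tends to zero as $m\to\infty$. These coordinates contribute at most $\varepsilon_m$ to $\|h_v\|_*$. By Gaussian concentration, their contribution to an anchor has norm above $\varepsilon k_n^{1/2}/2$ with probability at most $\exp\{-\varepsilon^2k/(9\varepsilon_m^2)\}$ for large $n$. For a large fixed $m$ this is negligible. The first $m$ coordinates are controlled by the three events above, with a smaller $\varepsilon$. ∎

**Step 1: probabilities of halfspaces.** Let $H=\{y:\langle\xi(y),v\rangle\ge s\}$, with $|v|=1$ and $s\ge0$. We claim that, for a constant $K_1$,

$$\big|\log\{P(H)/\Phi(-s)\}\big|\le K_1(1+s\|h_v\|_*).\tag{8}$$

A draw from $\gamma(\cdot\mid H)$ can be written $Y+(\tau-\langle\xi(Y),v\rangle)h_v$. Here $Y\sim\gamma$, and $\tau$ is an independent standard normal conditioned on $\tau\ge s$. The norm of this draw is at most

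$$s\|h_v\|_*+\big[\|Y\|_*+K_0|\langle\xi(Y),v\rangle|+K_0(\tau-s)\big].$$

Every exponential moment of the bracket is bounded uniformly in $v$ and $s$. Since $P(H)/\Phi(-s)$ is the mean of $f$ under $\gamma(\cdot\mid H)$, condition (G2) gives the upper bound in (8). Jensen's inequality gives the lower bound.

**Step 2: lower bound on $d_n(x)$.** Fix a typical $x$ and $\varepsilon\in(0,1)$. Write $t_n=t_n(x)$ and $\omega_n=\varepsilon k_n^{1/2}$. The constants $K_2,K_3,K_4$ below do not depend on $\varepsilon$.

Let $K_2=K_0K_1+1$. By (8) at $s=t_n-K_2$, every halfspace with threshold at most $t_n-K_2$ has probability at least $\Phi(-t_n)$, for large $n$.

Consider the pairs with $x\in H_{ij}$ and $T_{ij}\ge t_n-K_2$. By Lemma 3 and (3), their expected number under $\gamma$ is $\exp\{O(k_n^{1/2})\}$. Lemma 6 and (5) then show that, under $P$, all of them are $\varepsilon$-diffuse with probability tending to one.

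A diffuse pair has $f(X_i)f(X_j)\le e^{2K(1+\omega_n)}$. So the expected number of diffuse pairs with $x\in H_{ij}$ and $T_{ij}\ge(t_n^2+2K\omega_n)^{1/2}$ is at most

$$\exp\{2K(1+\omega_n)-(\alpha+1+o(1))\,2K\omega_n\}\to0.$$

Applying (8) to the remaining pairs gives $d_n(x)\ge\Phi(-t_n)e^{-K_3\omega_n}$ with probability tending to one.

**Step 3: upper bound on $d_n(x)$.** Let $\pi_n=e^{-K(1+\omega_n)}$. Then $P\ge\pi_n\gamma$ on the ball $\{\|y\|_*\le\omega_n\}$, so each $X_i$ can be generated as follows. With probability $\pi_n$, draw a proposal from $\gamma$ and keep it if it lies in the ball. In every other case, draw from the normalized remainder of $P$.

With probability tending to one there are at least $n_-=\lfloor\pi_nn/2\rfloor$ proposals. By (3), $t_{n_-}^2\ge t_n^2-K\omega_n$ for large $n$. By (7), with probability tending to one, some pair among the first $n_-$ proposals has a halfspace that contains $x$ and has threshold at least

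$$s_n=\{t_n^2-(K+1)\omega_n\}^{1/2}.$$

As in Step 2, Lemma 6 shows that all such pairs are diffuse with probability tending to one. Both anchors are then kept, so they belong to the sample. Applying (8) at $s=s_n$ gives $d_n(x)\le\Phi(-t_n)e^{K_4\omega_n}$.

**Step 4: proof of (a).** Since $\varepsilon$ is arbitrary, Steps 2 and 3 and (6) give

$$-2\log\tilde D_n(x)=t_n(x)^2+o_p(k_n^{1/2}).$$

The same holds for $x=X_1$. To see this, condition on $X_1$ and use the other $n-1$ anchors. The halfspaces $H_{1j}$ are handled by Lemma 5 and the first bound in Step 2.

By the definitions, $\Psi_x(\rho_n)-\Psi_x(\rho_n(x))=Q_{\rho_n}(x)-k_n$. So (3) yields

$$Q_{\rho_n}(x)-t_n(x)^2=\Big\{\frac1{\alpha+1}+o(1)\Big\}\{Q_{\rho_n}(x)-k_n\}.$$

The last two displays prove the expansion in (a). The exponent follows from $Q_{\rho_n}(x)\sim k_n$.

**Step 5: proof of (b) and (c).** Under $\gamma$, Lyapunov's theorem shows that $Z_n=\sigma_n^{-1}\sum_jw_j(\xi_j^2-1)$ converges in law to a standard normal $Z$. Any fixed finite set of coordinates makes a vanishing contribution. Hence, for bounded continuous $\psi$,

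$$\int g\,\psi(Z_n)\,d\gamma\to E\psi(Z)\int g\,d\gamma\tag{9}$$

whenever $g$ is bounded and depends on finitely many scores. By density, (9) holds for all $g\in L^1(\gamma)$. This is mixing in the sense of Rényi (1958). Taking $g=f$ shows that $Z_n(X_1)\Rightarrow Z$ under $P$.

Put

$$\hat Z_n(x)=\frac{\alpha+1}{\alpha\sigma_n}\{-2\log\tilde D_n(x)-k_n\}.$$

Part (a) says that $\hat Z_n(x)=\{1+o_p(1)\}Z_n(x)+o_p(1)$. In particular, $\hat Z_n(X_1)-Z_n(X_1)\to0$ in probability.

By exchangeability, the expected proportion of indices with $|\hat Z_n(X_i)-Z_n(X_i)|>\varepsilon$ tends to zero. The $Z_n(X_i)$ are i.i.d., so the empirical distribution function of the $\hat Z_n(X_i)$ converges uniformly to $\Phi$ in probability. Thus $R_n(x)=\Phi(-\hat Z_n(x))+o_p(1)$. Part (b) follows because $\sup_z|\Phi(cz)-\Phi(z)|\to0$ as $c\to1$.

The proportion in (c) has expectation

$$\Pr\big[\{\hat Z_n(X_1)-\hat Z_n(X_2)\}\{Z_n(X_1)-Z_n(X_2)\}>0\big].$$

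The two factors differ by $o_p(1)$, and the second converges in law to $N(0,2)$. So this probability tends to one. ∎

### A.6 Remaining Proofs

*Proof of Theorem 3.* Conditioning on $X$ in Theorem 2(b) gives $R_n(X)=\Phi(-Z_n(X))+o_p(1)$. The joint limit in (a) then follows from (9). Suppose that a subsequence converged in probability. Its limit would also be the limit of $\Phi(-Z_n(X))$, and hence a function of $X$. It would be both uniform and independent of $X$, which is impossible.

For (b), let $q=\rho_n/\rho_{n'}$. Since $k_{n'}/k_n\to s$, Lemma 1 and (G1) give $q\to s^{2\alpha}$. Partial fractions give

$$\sum_jw_j(\rho_n)w_j(\rho_{n'})=\frac{qk_n-k_{n'}}{q-1}.$$

The $\gamma$-covariance of $Z_n$ and $Z_{n'}$ is twice this sum divided by $\sigma_n\sigma_{n'}$, and it tends to $r_\alpha(s)$. Lyapunov's theorem gives joint normality. The argument for (9) applies to the pair $(Z_n,Z_{n'})$ and transfers the limit to $P$. ∎

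*Proof of Corollary 1.* By the strong law, $Y$ is typical almost surely. So Theorem 2(b) gives $R_n(Y)=\Phi(-Z_n(Y))+o_p(1)$. The variable $Z_n(Y)$ has mean $\Delta_n$, and its variance tends to one because $\mu_j,\delta_j\to0$. Lyapunov's theorem gives $Z_n(Y)-\Delta_n\Rightarrow N(0,1)$, which proves both equivalences.

With $J$ as in Lemma 1,

$$\frac12\sum_{j\le J}j^{-\theta}\le\sum_jw_jj^{-\theta}\le\sum_{j\le J}j^{-\theta}+J^{-\theta}k_n.$$

Since $J\asymp k_n\asymp\sigma_n^2$, we get $\Delta_n\to\infty$ for $\theta<1/2$ and $\Delta_n\to0$ for $\theta>1/2$. ∎

*Proof of Proposition 1.* We have $D^{(N)}(x)=\Phi(-\max_lS_l)$, where the $S_l$ are independent copies of $S$ with $\ell_j=(\lambda_jg_j/\rho)^{1/2}$. Lemmas 1 and 2 apply with index $\bar\alpha$. They give $\Pr(S\ge\sqrt Q)\sim e^{-\Psi}$, where $\Psi=L+\frac12\log(\pi k/\bar\alpha)$, and $dQ/d\Psi\to1/\bar\alpha$. By independence,

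$$\bar\alpha\big\{(\max_lS_l)^2-Q_\rho(x)\big\}\Rightarrow\mathcal G.$$

Mills' ratio completes the proof. ∎
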